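# The number of spectral bands needed for disjoint sparsity patterns in non-negative underapproximation of random spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-negative matrix underapproximation (NMU) decomposes a hyperspectral image one rank-one factor at a time. The recovery theorem of Gillis and Plemmons requires the residual spectra to have disjoint sparsity patterns. Their heuristic estimate suggests that, for $r$ materials, about $r\log r$ bands produce such patterns after the first step. We show that the correct order is $r^3\log r$ when the pixels are pure, the materials occupy equally many pixels, the spectra have independent uniform entries, and the first factor is globally optimal for the $\ell_1$- or the $\ell_2$-norm. In this model, as $r\to\infty$, the condition holds with high probability for $n\ge Cr^3\log r$ bands. It fails with high probability whenever $r\le n=o(r^3\log r)$, because polynomially many residual spectra then have a single zero. The proof shows that, over a range of scales, the gain brought by one material behaves like a rescaled integrated Brownian motion.

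## 1 Introduction

A hyperspectral image records the spectrum of each pixel in $n$ bands, and one wishes to find the $r$ materials that make up the scene. Store the spectra as the rows of a non-negative matrix $M$. NMU [1,2] finds a best non-negative rank-one matrix $xy^T\le M$, subtracts it, and repeats the operation on the residual.

Gillis and Plemmons [3] analyzed this recursion when each pixel contains one material. Then $M=UV^T$, where $U$ is a binary membership matrix and the columns of $V$ are the spectra of the materials. The first residual has the form $UV'^T$. Their Theorem 1, which explains why later steps isolate the materials, needs the columns of $V'$ to have *disjoint sparsity patterns*: the zero set of one column is never contained in that of another. They support this hypothesis for random $V$ with two heuristic arguments (Ref. 3, Sec. 2.2.1 and Fig. 1).

1. A violation requires a column with only one zero. If the zeros fell uniformly among the columns, this would have probability at most $re^{-(n-r)/r}$, so about $r\log r$ bands would suffice.
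2. For a logarithmic objective the problem is an assignment problem and the zeros are evenly spread. The Frobenius norm appeared to behave similarly, with about $n/r$ zeros per column.

Later work added sparsity and spatial priors to NMU [4,5] and developed other algorithms [6]. To our knowledge, the probability that the hypothesis holds has not been determined.

In this paper, we take $V$ uniform on $[0,1]^{n\times r}$, as in the experiment of Ref. 3, Sec. 2.3. We assume equally many pixels per material and a globally optimal first factor. For both norms considered in Ref. 3, we prove that the following hold with probability tending to one as $r\to\infty$.

1. If $n\ge Cr^3\log r$, the patterns are disjoint (Theorem 1).
2. If $r\le n=o(r^3\log r)$, they are not. For each fixed $\varepsilon>0$, at least $r^{1-\varepsilon}(r/n)^{1/4}$ columns of $V'$ have a single zero, shared with another column (Theorem 2).

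Thus, with $n=r^3$ bands, at least $r^{1/2-\varepsilon}$ columns have one zero where about $r^2$ were expected. These results limit the range in which the hypothesis of the recovery theorem is available. They do not assert that the recursion fails to find the materials, since the hypothesis is only a sufficient condition.

Section 2 describes the model, and Sec. 3 proves the first result. In Sec. 4, we study the effect of adding one material. In Sec. 5, we deduce the second result. We use several established ideas: the cavity method [7], the relation between leave-one-out stability and generalization [8], Lindeberg's replacement method, and a double counting similar to the sampling lemma of Gärtner and Welzl [9]. The exponent $1/4$ is the known persistence exponent of integrated Brownian motion [10].

### 1.1 Notation

$\Delta$ is the probability simplex in $\mathbb R^r$, $\|\cdot\|$ is the Euclidean norm, and $x_+=\max(x,0)$. The letters $c,C$ denote positive constants that may change from line to line. "Whp" means with probability tending to one as $r\to\infty$. "For most $V$" means outside a set of probability $o(1)$. A *sign vector* has independent uniform $\pm1$ entries. When a maximizer must be chosen, we take the lexicographically first one.

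## 2 NMU in the Ideal Case with Random Spectra

**Assumption 1.** *$M=UV^T$, where $U$ is binary with one nonzero entry per row and equal positive column sums. The entries $V_{ji}$ of $V\in\mathbb R^{n\times r}$ are independent and uniform on $[0,1]$, and $n\ge r$.*

Fix $p\in\{1,2\}$. An optimal $x$ is constant on the pixels of each material, so $x=Ud$, and the first step of $\ell_p$-NMU becomes

$$\min_{d,y\ge0}\ \sum_{j,i}(V_{ji}-y_jd_i)^p\quad\text{such that}\quad yd^T\le V.\tag{1}$$

The residual is $V'=V-yd^T$. At an optimum, every row and column of $V'$ has a zero, since otherwise a variable could be increased. The *gain* of a feasible pair is $\sum V_{ji}^p$ minus its objective value.

### 2.1 Gain of a Band

Normalize $d\in\Delta$. The best choice of $y_j$ is $Y_j(d)=\min_iV_{ji}/d_i\le r$, and band $j$ then gains

$$f_j(d)=\int_0^{Y_j(d)}\mu_j(t,d)\,dt,\qquad \mu_j(t,d)=p\sum_id_i(V_{ji}-td_i)^{p-1}\in[0,2].$$

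Let $F=\max_\Delta\sum_jf_j$, attained at $d^*$. We omit $j$ for a generic band. The function $S_d(t)=\mathbb P(Y(d)>t)=\prod_i(1-td_i)_+$ satisfies

$$\max\{1-t,\ e^{-t}(1-t^2\|d\|^2)\}\le S_d(t)\le e^{-t-t^2\|d\|^2/2}.\tag{2}$$

Given $Y(d)>t$, the entries of the band are independent and uniform on $[td_i,1]$. Hence

$$\mathbb E[\mu(t,d);\,Y(d)>t]=S_d(t)\bigl(1-(p-1)t\|d\|^2\bigr),\tag{3}$$

and integration gives

$$\max\{1/3,\ 1-C\|d\|^2\}\le\mathbb Ef(d)\le1-c\|d\|^2.\tag{4}$$

We will add a material with an independent uniform spectrum $W\in[0,1]^n$. Let $T(s)$ be the largest gain when the old weights lie in $\Delta$ and the new weight is $\theta=s/n$. The new material *caps* $y_j$ at $W_j/\theta$ and itself gains at most $\theta\sum_jpW_j^{p-1}y_j$.

The function $T$ extends continuously to $[0,\infty]$, with $T(0)=F$. Its maximum $F^+$ is the optimal gain for the $r+1$ materials. Each $T(s)$ is non-decreasing in every $W_j$.

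### 2.2 Uniform Estimates

**Lemma 1.** *Let $n\ge r/2$, $q\in\{1,2\}$, $i\le r$, and $0\le k(t)\le C\min(e^{t/20},\sqrt{n/r})$. Put*
$$\varphi_j(d)=\int_0^{Y_j(d)}k(t)\,q(V_{ji}-td_i)^{q-1}dt.$$
*With probability at least $1-e^{-r}$, we have $|\sum_j\varphi_j(d)-n\mathbb E\varphi(d)|\le C\sqrt{nr}$ for all $d\in\Delta$.*

**Proof.** Consider all $d\ge0$ with $1/2\le\|d\|_1\le3/2$. There $S_d(t)\le e^{-t/2}$ and $\varphi\le C\min(e^{Y/20},\sqrt{n/r}\,Y)$. Thus $\mathbb E\varphi^3\le C$, and $\mathbb E\varphi^l\le C\,l!\,(C\sqrt{n/r})^{l-2}$ for $l\ge2$.

The function $\varphi$ is continuous and non-increasing in each coordinate. Its mean $\int k(t)S_d(t)(1-td_i)^{q-1}dt$ is $C$-Lipschitz for the $\ell_1$-norm, because the partial derivatives of the integrand are bounded by $2k(t)te^{1-t/2}$.

For $m\ge1$, round $d\in\Delta$ down to multiples of $2^{-m}/r$, obtaining $d^m$. There are at most $e^{Cmr}$ pairs $(d^m,d^{m+1})$. Bernstein's inequality and a union bound give the assertion at all points $d^1$.

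The increments $\delta_j=\varphi_j(d^m)-\varphi_j(d^{m+1})$ are non-negative, and $\mathbb E\delta^2\le(\mathbb E\delta\,\mathbb E\delta^3)^{1/2}\le C2^{-m/2}$. Independent copies of a non-negative variable satisfy
$$\mathbb P\Bigl(\sum_j\delta_j\le n\mathbb E\delta-x\Bigr)\le \exp\bigl(-x^2/(2n\mathbb E\delta^2)\bigr).$$
Take $x=C2^{-m/4}\sqrt{mnr}$, apply a union bound, and sum over $m$. This gives the upper estimate. Rounding up gives the lower estimate in the same way, again using only lower tails of non-negative increments. ∎

Put $L=10\log(2n/r)$ and $\hat Y_j=\min(Y_j,L)$. There is an event $G$, depending on $V$ and of probability $1-O(e^{-cr})$, on which $F\ge n/4$ and the following hold for all $d\in\Delta$.

- The sums over $j$ of $f_j$, $Y_j$, $\hat Y_j$, $\hat Y_j^2$, $\hat Y_j^3$ and $\int_0^{\hat Y_j}t\mu_j\,dt$ are within $C\sqrt{nr}$ of their expectations.
- $\sum_j(Y_j-L+1)_+\le Cr$.
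- $\sum_j(\mu_j(0,d)-1)^2\le Cn\|d\|^2$.

The bound on $F$ follows by extracting one column. The first two items follow from Lemma 1, the second with $k=\sqrt{n/r}\,\mathbf 1_{t>L-1}$. The third holds because an $n\times r$ matrix with independent centered entries in $[-1,1]$ has norm at most $C\sqrt n$ with probability at least $1-2e^{-n}$ [11].

Applying Lemma 1 to $[V,W]$ gives the same uniform estimate for the sums of $pW_j^{p-1}Y_j$ and $pW_j^{p-1}\hat Y_j$. We call that event $G'$. Finally, on $G$,

$$T(s)\le F+Cs.\tag{5}$$

## 3 A Sufficient Number of Bands

**Theorem 1.** *Under Assumption 1, let $p\in\{1,2\}$ and $n\ge Cr^3\log r$, where $C$ is a sufficiently large absolute constant. Whp, every optimal solution of Eq. (1) leaves a residual with disjoint sparsity patterns.*

**Proof.** Two columns with two common zeros would give a vanishing $2\times2$ minor of $V$, which has probability zero. We therefore work with $r+1$ materials and show that the last column has two zeros in every optimum, except with probability $O(e^{-cr}+e^{-cn/r^3})$. A union bound then finishes the proof. Assume that $G$ holds.

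Suppose that an optimum with weights $(d,\theta)$ leaves only one zero in this column. Then $\theta Y_j(d)\ge W_j$ for only one $j$. Rounding $d$ up to multiples of $1/r$ gives one of at most $8^r$ vectors $\bar d$, with $\|\bar d\|_1\le2$. For $\theta'=C_1r/n$, we have $\mathbb P(\theta'Y_j(\bar d)\ge W_j)\ge\theta'/8$. If $C_1$ is large, then every $\bar d$ has two such bands, except with probability $e^{-r}$. Hence $\theta<\theta'$, and Eq. (5) gives

$$F^+\le F+Cr.\tag{6}$$

Now use the weights $d^*$ and $\theta=1/(48r)$. Let $D_j$ be the change in the gain of band $j$ caused by the new material. Given $V$, these changes are independent, and

$$\mathbb E[D_j\mid V]=\theta\int_0^{Y_j}\bigl[(1-\theta t)^p-t\mu_j\bigr]dt\ge\theta\int_0^{Y_j}(1-2\theta t-t\mu_j)\,dt.$$

We have $-S_d'\ge(1+t\|d\|^2)S_d$ and $\int S_d=-\int tS_d'$. Therefore
$$\int_0^\infty(1-t)S_d\,dt\ge\|d\|^2\int_0^\infty t^2S_d\,dt\ge\frac1{12r}.$$
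Split the integrals at $L$, and use $G$ and $Y_j\le r$. This gives

$$\sum_j\mathbb E[D_j\mid V]\ge\theta\Bigl(\frac n{24r}-C\sqrt{nr}-Cr^2\Bigr)\ge\frac{cn}{r^2}.$$

Also $|D_j|\le2Y_j\mathbf 1_{W_j<\theta Y_j}+2\theta Y_j\le3r$. Since $\sum_jY_j^3\le C(n+r^3)$, the total variance is at most $Cn/r$. By Bernstein's inequality, $F^+-F\ge cn/r^2$ except with probability $e^{-cn/r^3}$. This contradicts Eq. (6). ∎

## 4 Gain Brought by One Material

From now on, $r\le n=o(r^3\log r)$. Choose $\omega\to\infty$ so slowly that $\omega\le\log\log r$ and $\omega^5n/r^3=o(\log r)$. Put

$$\beta=\sqrt{r/n}+\omega/r,\qquad s^*=\omega n/r.$$

Then $\beta L^3=O(1)$ and $\omega^2\beta^2s^*=o(\log r)$.

Let $D=\{d\in\Delta:\|d\|^2\le C_0\beta\}$. By Eq. (4) and comparison with uniform weights, we can fix $C_0$ so that, on $G$,

$$\sum_jf_j(d)+\frac{2\omega}r\sum_jY_j(d)\le F-n\beta\qquad\text{for }d\in\Delta\setminus D.\tag{7}$$

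In particular, $d^*\in D$. The main difficulty is that all $r$ old weights can adapt to the new material. We show that they gain little by doing so.

### 4.1 Adding or Capping a Band

Fix $a_0>0$ and $a_1=(1+\eta)a_0$, with $0<\eta\le1$. A *landscape* is a random function
$$H(d,a)=\sum_{j\le m}f_j(d)+H_0(d,a)\quad\text{on }D\times[a_0,a_1].$$
Here $m\ge n/2$, and $H_0$ is continuous, has integrable supremum norm, and is independent of these $m$ bands. Below, $f$ is the gain of a further independent band, $\xi$ is an independent sign vector, and maxima of landscapes are over $(d,a)$.

**Lemma 2.** *For every landscape $H$ and every $b\ge0$:*

*(i) $|\mathbb E\max(H+f)-\mathbb E\max H-1|\le C\beta$;*

*(ii) $\mathbb E\max(H+b\langle d,\xi\rangle)\le\mathbb E\max H+C\beta(1+b^2)$.*

**Proof.** (i) For the lower bound, evaluate $f$ at the maximizer of $H$ and use Eq. (4).

For the upper bound, note that $H+f$ contains $m+1$ exchangeable bands. Deleting one lowers the maximum by at most its value at the maximizer. Averaging over the deleted band bounds the expected increment by $(m+1)^{-1}\mathbb E\max_\Delta\sum_{j\le m+1}f_j$. By Lemma 1, this is at most $1+C\beta$.

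(ii) Generate a band by drawing $\xi$ and giving entry $i$ the density $1+\xi_i(v-\frac12)$. Unconditionally, the entries are uniform. With $x=\langle d,\xi\rangle$,

$$e^{-t/2}\ge\mathbb P(Y>t\mid\xi)=S_d(t)\prod_i(1+\xi_itd_i/2)\ge S_d(t)\bigl(1+tx/2-t^2\|d\|^2/4\bigr).$$

Moreover, $\mathbb E[\mu(t,d)\mid Y>t,\xi]\ge1+(p-1)x/6-2t\|d\|^2$. Integrating and using Eq. (2), we obtain on $D$
$$\mathbb E[f(d)\mid\xi]\ge1+c_px-C\beta,\qquad c_p=(p+2)/6.$$

Add $k$ such bands to $H$. By (i) and Jensen's inequality,
$$\mathbb E\max\bigl(H+c_p\langle d,\xi^1+\dots+\xi^k\rangle\bigr)\le\mathbb E\max H+C\beta k.$$
Take $k$ odd and condition on the coordinatewise signs of $\xi^1+\dots+\xi^k$. Jensen's inequality replaces this sum by a sign vector multiplied by a constant of order $\sqrt k$. Some $k\le C(1+b^2)$ therefore gives a coefficient at least $b$. The left side of (ii) is even and convex in $b$, hence non-decreasing for $b\ge0$, and (ii) follows. ∎

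Write $f^{[u]}(d)=\int_0^{\min(Y(d),u)}\mu(t,d)\,dt$ for the gain of a band capped at $u$. The next lemma replaces a cap by a perturbation that is independent of the band.

Given $w>0$, take independently a standard exponential variable $\zeta$, a random sign $\sigma$, and a sign vector $\xi$. Set $\chi=0$ if $\zeta\le a_0w$, $\chi=1$ if $\zeta\ge a_1w$, and $\chi=2$ otherwise. Define

$$\psi(d,a)=-(\zeta-aw)_++\chi\,aw\langle d,\xi\rangle+3\sigma w(a-a_0)\mathbf 1_{\chi=2}.\tag{8}$$

**Lemma 3.** *For every landscape $H$ independent of $\psi$,*
$$\mathbb E\max(H+f^{[aw]})\le\mathbb E\max(H+f+\psi)+C\beta e^{-a_0w/2}.$$

**Proof.** Condition on $H$. Let $(d^\circ,a^\circ)$ be its maximizer, and put $u=a^\circ w$ and $\Gamma=aw\langle d,\xi\rangle$. Define
$$R=\mathbb E_\xi\max(H+aw+\Gamma)-\max H-u\ge0,$$
$$B=\max\bigl(H+aw\mu(0,d)\bigr)-\max H.$$

Since $f^{[aw]}\le\min(f,aw\mu(0,d))$, the cap lowers $\max(H+f)$ by at least
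$$(f(d^\circ)-B)_+\ge(f(d^\circ)-B)\mathbf 1_{Y(d^\circ)>u}.$$

Given $Y(d^\circ)>u$, twice the $i$th entry of the band equals $1+ud_i^\circ$ plus a centered variable in $[-1,1]$. These variables are independent, and each is a conditional expectation of a random sign. Jensen's inequality gives, for either $p$,
$$\mathbb E[B\mid Y(d^\circ)>u]\le u+R+C\beta u^2.$$
Under the same conditioning, $\int_0^u\mu(t,d^\circ)dt$ has mean exactly $u$. The remaining part of $f(d^\circ)$ is estimated by Eqs. (2) and (3). Thus the expected loss due to the cap is at least

$$e^{-u}(1-R)-C\beta e^{-u/2}.\tag{9}$$

We next show that, for each $\zeta>a_0w$,

$$\mathbb E_{\xi,\sigma}\max(H+\psi)-\max H\ge R-(\zeta-u)_+.\tag{10}$$

If $\chi=1$, this is an equality. Suppose that $\chi=2$. Let $\delta$ denote the change of a function from $(d^\circ,a^\circ)$ to the maximizer of $H+aw+\Gamma$. Then $\delta H\le0$, and $R_\xi=\delta H+w\delta a+\delta\Gamma$ is non-negative with mean $R$. For at least one of the two values of $\sigma$,
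$$\delta(H+\psi)\ge\delta H+2\delta\Gamma+2w|\delta a|\ge2R_\xi.$$
Use the new point for this value of $\sigma$, and $(d^\circ,a^\circ)$ for the other. This proves Eq. (10).

Since $\psi=0$ when $\zeta\le a_0w$, averaging over $\zeta$ gives $\mathbb E\max(H+\psi)-\max H\ge e^{-u}(R-1)$. Combine this with Eq. (9) and average over $H$:
$$\mathbb E\max(H+f^{[aw]})\le\mathbb E\max(H+f)+\mathbb E\max(H+\psi)-\mathbb E\max H+C\beta e^{-a_0w/2}.$$

Finally, condition on $\psi$. By Lemma 2(i), the expected increments from adding $f$ to $H$ and to $H+\psi$ differ by at most $C\beta$. They are equal when $\psi=0$, and $\mathbb P(\psi\ne0)\le e^{-a_0w}$. ∎

### 4.2 Approximation by Integrated Brownian Motion

Write $\hat y_j=\hat Y_j(d^*)$ and define

$$X(s)=\sum_j\Bigl[\frac{s\hat y_j^2}{2n}-\Bigl(\hat y_j-\frac{nW_j}s\Bigr)_+\Bigr].$$

For $s\le s^*$ and given $V$, this is a sum of independent centered variables.

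**Lemma 4.** *Let $\omega^{-2}\le s\le s^*$, $0<\eta\le1$, and $I=[s/(1+\eta),s]$. Then*
$$\mathbb E\bigl(\max_IT-F-\max_IX\bigr)_+\le C\rho,\qquad\rho=\eta^{3/2}\sqrt s+\min(L,\sqrt s)+\sqrt{\beta L^3s}+\beta s.\tag{11}$$
*Moreover,*
$$\mathbb E\bigl(\max_IT-F\bigr)_+\le C(\sqrt s+\beta s).\tag{12}$$

**Proof.** Parametrize $s'\in I$ by $a=n/s'\in[a_0,a_1]$, where $a_0=n/s$. Let $\mathcal C=\{j:a_0W_j\le L\}$ and
$$Z=\max_{d\in D,\ a}\Bigl[\sum_{j\notin\mathcal C}f_j(d)+\sum_{j\in\mathcal C}f_j^{[aW_j]}(d)+\frac na\Bigr].$$
The quantities $T,F,X,Z$ are bounded by a power of $r$. We may therefore discard the exponentially unlikely events that $G$ fails, that $G'$ fails, or that $|\mathcal C|>n/2$. We will bound $\mathbb EZ$ from above and $Z$ from below, with matching leading terms.

*Step 1: a one-dimensional maximum.* For fixed $u\in[0,L]^n$, let
$$X_u(a)=\sum_j\bigl[u_j^2/(2a)-(u_j-aW_j)_+\bigr],\qquad v^2=\sum_ju_j^3/a_0.$$
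The derivative $X_u'(a)$ is the centered version of $\sum_jW_j\mathbf 1_{aW_j<u_j}$. Hence $X_u'(a)-X_u'(a_0)$ has variance at most $\eta v^2/a_0^2$. Replacing $X_u$ by its tangent at $a_0$ thus changes its expected maximum by $O(\eta^{3/2}v)$.

The variable $a_0X_u'(a_0)$ has summands bounded by $L$, and its variance is $(v^2/3)(1+O(\beta L))$. A sum of independent centered variables bounded by $L$ is within Wasserstein distance $CL$ of the Gaussian with the same variance [12]. Therefore

$$\mathbb E\max X_u=\frac{\eta v}{\sqrt{6\pi}}+O\bigl(\eta^{3/2}v+\min(L,v)+\beta Lv\bigr).\tag{13}$$

For $u=\hat y$, the event $G$ and Eq. (2) give $v^2=6s(1+O(\beta))$. Thus $\mathbb E\max_IX=\eta\sqrt{s/\pi}+O(\rho)$.

*Step 2: upper bound on $\mathbb EZ$.* Condition on $W$ and apply Lemma 3 successively to the bands in $\mathcal C$, with $w=W_j$. Since $\mathbb E\sum_je^{-a_0W_j/2}\le2s$,
$$\mathbb EZ\le\mathbb E\max\Bigl(\sum_jf_j+\frac na+\sum_{j\in\mathcal C}\psi_j\Bigr)+C\beta s.$$
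We treat the three terms of Eq. (8) separately.

For the first term, draw $\zeta_j$ for all $j$ and put $u_j=\min(\zeta_j,L)$. Then
$$\frac na-\sum_{j\in\mathcal C}(\zeta_j-aW_j)_+\le X_u(a)+\frac1a\Bigl(n-\sum_ju_j^2/2\Bigr).$$
We have $\mathbb E|n-\sum u_j^2/2|\le Cn\beta$ and $\mathbb Ev^2\le6s$. By Eq. (13), the expected maximum of the right side is at most $\eta\sqrt{s/\pi}+O(\rho)$.

The third terms have a sum whose expected maximum is at most
$$3\eta a_0\Bigl(n\int_0^\infty w^2(e^{-a_0w}-e^{-a_1w})\,dw\Bigr)^{1/2}\le C\eta^{3/2}\sqrt s.$$

The second terms add up to $a\langle d,\Xi\rangle$, where $\Xi=\sum_{j\in\mathcal C}\chi_jW_j\xi^j$. If $d'$ maximizes $\sum f_j$ on $D$, then
$$\max_{d,a}\Bigl(\sum f_j+a\langle d,\Xi\rangle\Bigr)\le\max_d\Bigl(\sum f_j+a_1\langle d-d',\Xi\rangle\Bigr)+a_1|\langle d',\Xi\rangle|.$$
The last term has mean $O(\sqrt{\beta s})$, and $\langle d',\Xi\rangle$ is centered. Apply Lemma 2(ii) once for each $j$ with $\chi_j\ne0$. The maximum on the right then has mean at most
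$$\mathbb EF+C\beta n\int_0^\infty(1+a_1^2w^2)e^{-a_0w}dw\le\mathbb EF+C\beta s.$$

Together with Step 1, these estimates give

$$\mathbb E\bigl(Z-F-\max_IX\bigr)\le C\rho.\tag{14}$$

*Step 3: lower bound on $Z$.* Take $d=d^*$. The caps in $\mathcal C$ cost at most

$$\sum_j\int_0^{\hat y_j}\mu_j(t,d^*)\mathbf 1_{aW_j<t}\,dt+2\sum_{j\in\mathcal C}(Y_j(d^*)-L)_+.\tag{15}$$

Given $V\in G$, the second term has mean at most $CsLr/n\le C\beta s$. The first has mean at most $(n/a)(1+C\beta)$. Write its centered version as $-\widetilde X$.

Put $\delta_j=|\mu_j(0,d^*)-1|+2L\|d^*\|^2$, so that $\sum\delta_j^2\le Cn\beta$. Before centering, the $j$th summand of $\widetilde X-X$ and its derivative in $\log a$ are bounded by $L\delta_j\mathbf 1_{j\in\mathcal C}$. Both sums therefore have variance at most $C\beta L^3s$. Integrating the derivative gives

$$\mathbb E\max_I|\widetilde X-X|\le C\sqrt{\beta L^3s}.\tag{16}$$

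Thus the negative part of $Z-F-\max_IX$ has mean $O(\rho)$. By Eq. (14), so does its positive part.

*Step 4: return to $T$.* The event $G'$ and Eq. (7) give $\max_IT\le\max(Z+C\beta s,\ F-n\beta)$. Also
$$\mathbb E(-n\beta-X(s))_+\le\frac{\mathbb EX(s)^2}{4n\beta}\le C\beta s.$$
This proves Eq. (11). Equation (12) follows from Eq. (11) and Step 1. ∎

Let $\mathcal I(t)$ be the integral of a standard Brownian motion over $[0,t]$. Put $\lambda=\log r$ and $\mathcal M=[\lambda^{40},\beta^{-2}\lambda^{-40}]$. This interval may be empty.

**Lemma 5.** *Fix $K>1$. For most $V$, conditionally on $V$ and uniformly in $s\in\mathcal M$, the process $(T(ts)-F)/\sqrt s$ converges in law in $C[1,K]$ to $\sqrt6\,\mathcal I(t)/t$.*

**Proof.** We may assume that $\mathcal M$ is nonempty, so that $\beta\le\lambda^{-40}$. On $G$, the covariance of $X(ts)/\sqrt s$ and $X(t's)/\sqrt s$ is
$$(6+o(1))\int_0^\infty(1-u/t)_+(1-u/t')_+\,du,$$
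which is asymptotically that of the stated limit. The summands are $O(L/\sqrt s)=o(1)$, and the derivative in $t$ has bounded variance. The central limit theorem and tightness give the convergence for $X$.

Cover $[\lambda^{40},K\beta^{-2}\lambda^{-40}]$ by $O(\lambda^5)$ intervals with $\eta=\lambda^{-4}$. The quantities $\rho/\sqrt s$ add up to $O(1/\lambda)$. By Eqs. (11) and (16), whp all these intervals satisfy
$$\max_IT-F\le\max_IX+o(\sqrt s),\qquad\max_I|\widetilde X-X|=o(\sqrt s).$$

For a lower bound on $T$, use $d^*$. Throughout the range, $\theta=s/n=O(\lambda^{-40}/r)$. On $G$, $\sum_{Y_j>L}Y_j\le CrL$, so whp no cap is active on a band with $Y_j>L$. As in Eq. (15), the old materials then gain at least $F+\widetilde X(s)-s(1+C\beta)$.

Whp, at most $CsL$ bands have $W_j\le\theta L$, for all $s$ in the range. On each other band, the new material gains at least $\theta pW_j^{p-1}\hat y_j-\theta^2L^2$. By $G'$, its total gain is at least $s(1-C\beta-C\theta L^2)=s-o(\sqrt s)$.

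Hence $T(s)-F\ge X(s)-o(\sqrt s)$ throughout the range. Markov's inequality makes both bounds hold with conditional probability $1-o(1)$ for most $V$. Tightness of the rescaled $X$ completes the proof. ∎

## 5 A Necessary Number of Bands

### 5.1 A Material That Is Useless at All Large Weights

The theorem of Goldman and Isozaki–Watanabe (see Ref. 10, Eq. (3.2)) states that $\mathbb P(\mathcal I\le1\text{ on }[0,K])\sim cK^{-1/4}$ as $K\to\infty$. It implies

$$\mathbb P(\mathcal I<0\text{ on }[1,K])\ge cK^{-1/4},\qquad\mathbb P(\mathcal I\le0\text{ on }[1,K])\to0.\tag{17}$$

For the first bound, require $\mathcal I(1)<-1$ and $\mathcal I'(1)<0$, and use the Markov property. The second follows by scaling, since $\max_{[0,1]}\mathcal I$ is finite. Fix $0<\varepsilon\le1/100$.

**Lemma 6.** *The interval $[\omega^{-2},\infty]$ is covered by $O(\log r)$ closed intervals $I_k$ with the following property. For most $V$, the probabilities $q_k=\mathbb P(\max_{I_k}T<F-1\mid V)$ satisfy*
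$$\min_kq_k\ge r^{-o(1)},\qquad\prod_kq_k\ge(r/n)^{1/4}r^{-3\varepsilon}.$$

**Proof.** Fix $K$ large. By Eq. (17) and Lemma 5, each interval $[s,Ks]\subset\mathcal M$ has $q_k\ge K^{-1/4-\varepsilon}$. Pack $\mathcal M$ with consecutive intervals of this form. There are at most $\log_K(n/r)$ of them, so their product is at least $(r/n)^{1/4+\varepsilon}$.

Since $\beta^2s^*\le\lambda$, the rest of $[\omega^{-2},s^*]$ is covered by $O(\log\lambda)$ intervals of ratio at most 2. Add the interval $[s^*,\infty]$. It remains to show that the product over these remaining intervals is $r^{-o(1)}$.

For such an interval, with left endpoint $s_k$, put
$$A_k=\omega(\log\lambda)(1+\sqrt{s_k})+\omega\beta s_k^{3/4}(s^*)^{1/4}.$$
Summing geometric series gives

$$\sum_k\frac{1+\sqrt{s_k}+\beta s_k}{A_k}=O(1/\omega),\qquad\sum_k\frac{A_k^2}{s_k}=O\bigl(\omega^4\log^3\lambda+\omega^2\beta^2s^*\bigr)=o(\log r).\tag{18}$$

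We claim that $\sum_k\mathbb P(\max_{I_k}T>F+A_k)=o(1)$. For the bounded intervals, this follows from Eqs. (12) and (18). By symmetry among the $r+1$ materials, $T$ has a maximizer in $[0,s^*]$ with probability $1-O(1/\omega)$. Together with Eq. (5), this covers the last interval.

We now change the law of $W$, separately for each $k$. Select each band independently with probability $50A_k/n$, and let $N$ be the number selected. Replace each selected $W_j$ by a uniform variable on $[0,s_k/(20n)]$. For weights in $I_k$, a modified band gains at most $0.15$.

Before the replacement, evaluate the selected bands at the weights that are optimal over $I_k$ for the unselected bands. Their gains are conditionally independent, with means at least $1/3$ and bounded variances. Except with probability $C/A_k$, we have $N\ge25A_k$ and these gains add up to at least $N/4$. The replacement then lowers $\max_{I_k}T$ by at least $N/10>A_k+1$.

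By Markov's inequality, for most $V$ and all these $k$, the event defining $q_k$ has conditional probability at least $1/2$ under the new law. The density of that law has second moment at most
$$\Bigl(1+\Bigl(\frac{50A_k}n\Bigr)^2\frac{20n}{s_k}\Bigr)^n\le e^{CA_k^2/s_k}.$$
The Cauchy–Schwarz inequality gives $q_k\ge\frac14e^{-CA_k^2/s_k}$. Now apply Eq. (18). ∎

### 5.2 Nearly Optimal Weights

Put $\kappa=r^{-20\varepsilon}$ and $\tau=\kappa/(2r)$. We will use the fact that any convex combination $\Sigma$ of uniform variables on $[0,1]$ satisfies

$$\mathbb P(\Sigma\le x)\le4x.\tag{19}$$

Indeed, on this event at least half of the weight lies on variables that are at most $2x$.

**Lemma 7.** *Whp there is a set $\mathcal E$ of at least $r/2$ materials such that every $d\in\Delta$ with $\sum_jf_j(d)\ge F-2\kappa$ has $d_i\ge\tau$ for all $i\in\mathcal E$.*

**Proof.** By symmetry and Markov's inequality, it is enough to prove that a given material has this property whp. Regard it as added to the others, and rename $r-1$ as $r$. It then suffices to show that, whp, $\max_{s\le s_1}T(s)<F^+-2\kappa$, where $s_1=\kappa n/r$.

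Use Eq. (5) below 1 and Eq. (12) on dyadic intervals above 1. Since $\beta^2s_1\to0$, we get $\mathbb E(\max_{s\le s_1}T-F)\le C\sqrt{s_1}$. Thus whp $\max_{s\le s_1}T-F\le r^{-7\varepsilon}\sqrt{n/r}$. It remains to show that whp
$$F^+-F\ge r^{-6\varepsilon}\sqrt{n/r}.$$

If $n/r>r^{10\varepsilon}$, then $s=r^{-9\varepsilon}n/r$ belongs to $\mathcal M$. The bound follows from Lemma 5 and the second part of Eq. (17), with $K$ arbitrarily large.

Otherwise, take the weights $d^*$ and $\theta=r^{-\varepsilon/3}/n$. Whp no cap is active, because $\theta\sum_jY_j\to0$. The new material then gains at least $\theta\sum_jW_jY_j$. Since $\sum_jY_j\ge F/2\ge n/8$, Eq. (19) shows that this is at least $r^{-\varepsilon}$ whp, which suffices. ∎

### 5.3 Columns with a Single Zero

Call a material *starved* if, in every optimal solution of Eq. (1), its residual column has exactly one zero and another column has a zero in the same band. One starved material rules out disjoint sparsity patterns.

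**Theorem 2.** *Under Assumption 1, let $p\in\{1,2\}$ and $r\le n=o(r^3\log r)$. For every fixed $\varepsilon'>0$, whp at least $r^{1-\varepsilon'}(r/n)^{1/4}$ materials are starved. In particular, whp no optimal solution of Eq. (1) leaves a residual with disjoint sparsity patterns.*

**Proof.** Choose $\varepsilon\le\min(\varepsilon'/30,1/100)$. Let $Q$ be the set of all $r+1$ materials, and let $F(Q')$ be the optimal gain for $Q'\subset Q$. Call $i\in Q$ *negligible* if both of the following hold:

- $F(Q\setminus\{i\})\ge F(Q)-\kappa$;
- $i$ is starved in every $Q'\ni i$ with $F(Q')\ge F(Q)-\kappa$.

We first show that, for most $V$,

$$\mathbb P(\text{the new material is negligible}\mid V)\ge q:=r^{-29\varepsilon}(r/n)^{1/4}.\tag{20}$$

*Step 1: suitable bands.* Take $\mathcal E$ from Lemma 7 and put $\bar y_j=\max(1,\min_{i\in\mathcal E}V_{ji}/\tau)$. Applying $G$ to the uniform weights on $\mathcal E$ gives $\sum_j\bar y_j\le Cn/\kappa$.

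Let $F^{-j}$ be the optimal gain for the old materials without band $j$. Let $J$ be the set of bands satisfying
$$F^{-j}\le F-1/\omega,\qquad\bar y_j\le r/20,\qquad\sum_{i\in\mathcal E}V_{ji}\ge r/10.$$
We check that whp each condition fails for only $o(n)$ bands, so that $|J|\ge n/2$.

For the first, evaluate band $j$ at the optimizer of the other bands. Since $f_j(d)\ge Y_j(d)\sum_id_iV_{ji}$, Eqs. (2) and (19) bound the probability of failure by $5/\sqrt\omega$. The second follows from the bound on $\sum\bar y_j$. For the third, the smallest half of the entries of a given band add up to $(1/8+o(1))r$ whp.

*Step 2: an event for $W$.* Fix $V\in G$ with these properties and those of Lemma 6. Put $\theta_0=r^{-25\varepsilon}/n$ and $w_0=\theta_0/\omega^2$. Define
$$E=\{T<F-1\text{ on }[\omega^{-2},\infty]\},\qquad B=\{W_l>\theta_0\bar y_l\text{ for all }l\}.$$

We have $\mathbb P(B^c)\le Cr^{-5\varepsilon}$. Given $B$, the coordinates of $W$ remain independent, and the $k$th event of Lemma 6 has probability at least $q_k(1-r^{-4\varepsilon})$. These events are decreasing in $W$. By Harris's inequality [13], decreasing events are positively correlated under a product measure. Hence
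$$\mathbb P(E\cap B)\ge\tfrac12(r/n)^{1/4}r^{-3\varepsilon}.$$

For $j\in J$, let $E_j$ be the event that $E$ holds, $W_j\le w_0$, and $W_l>\theta_0\bar y_l$ for all $l\ne j$. These events are disjoint. Since $E$ is decreasing, $\mathbb P(E_j)\ge w_0\mathbb P(E\cap B)$. Their union therefore has probability at least $q$.

*Step 3: on $E_j$, the new material is negligible.* Consider any feasible pair for $Q$ with gain at least $F-\kappa$. By $E$, its weights can be normalized as $(d,\theta)$ with $d\in\Delta$ and $n\theta<\omega^{-2}$. Its gain is at most $F^{-j}+2y_j+C\omega^{-2}$, so $y_j\ge1/(4\omega)$. Feasibility now gives $\theta\le4\omega w_0<\theta_0$.

The new material thus gains at most $Cn\theta_0\le\kappa$. This proves $F(Q)\le F+\kappa$, and also $\sum_lf_l(d)\ge F-2\kappa$. By Lemma 7, $y_l\le\bar y_l$ for all $l$. Consequently, the new column has no zero outside band $j$.

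Suppose now that the pair is an optimum for a set $Q'$ as in the definition, extended by zero weights. The new column must have a zero, which is therefore in band $j$. If no other column had a zero there, we could replace $(y_j,\theta)$ by $(ty_j,\theta/t)$ for $t$ slightly larger than 1. The derivative of the gain at $t=1$ would be at least
$$y_j\mu_j(y_j,d)-Cn\theta_0.$$
For $p=1$, we have $\mu_j=1$. For $p=2$,
$$\mu_j(y_j,d)\ge\tau\Bigl(\sum_{i\in\mathcal E}V_{ji}-y_j\Bigr)\ge\kappa/40.$$
The derivative would thus be at least $cr^{-20\varepsilon}/\omega-Cr^{-25\varepsilon}>0$, contradicting optimality. This proves Eq. (20).

*Step 4: double counting.* Let $m=\lceil r^{1-30\varepsilon}(r/n)^{1/4}\rceil$. Let $P$ be the probability that $V$ has fewer than $m$ starved materials.

If the new material is negligible, then every other negligible material is starved in $V$: take $Q'$ to be the set of old materials. By Eq. (20), with probability at least $(P-o(1))q$, the new material is negligible and is one of at most $m$ negligible materials.

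The $r+1$ materials are exchangeable, so this event has probability at most $m/(r+1)$. Hence
$$P\le o(1)+\frac m{(r+1)q}\le o(1)+2r^{-\varepsilon}.\qquad∎$$

**Remark 1.** The logarithmic objective of Refs. 1 and 3 behaves differently. It maximizes $n\sum_i\log d_i+r\sum_j\log y_j$, which is a linear program in the logarithms. Its dual multipliers are supported on the zeros of $V'$, with column sums $n$ and row sums $r$. Every column therefore has at least $n/r$ zeros, and $r+1$ bands give disjoint patterns almost surely. Theorem 2 shows that this balance does not carry over to the $\ell_1$- or the $\ell_2$-norm.

## 6 Summary and Further Work

For pure pixels, equally frequent materials, and independent uniform spectra, a globally optimal first NMU factor produces disjoint sparsity patterns at a threshold of order $r^3\log r$ bands. This holds for the $\ell_1$- and the $\ell_2$-norm, and it exceeds the prediction of the uniform-zeros heuristic by a factor of order $r^2$.

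The results are asymptotic, and they do not evaluate the probability for a given small number of materials. They concern exact optima, rather than the approximate solutions computed by the algorithms of Ref. 3. It remains open whether the threshold has a sharp constant and whether the count in Theorem 2 has the optimal exponent. Unequal class sizes, other distributions of spectra, and later steps of the recursion are also left for further work.

## References

1. N. Gillis, "Approximation et sous-approximation de matrices par factorisation positive: algorithmes, complexité et applications," MS Thesis, Université catholique de Louvain (2007).
2. N. Gillis and F. Glineur, "Using underapproximations for sparse nonnegative matrix factorization," *Pattern Recogn.* **43**(4), 1676–1687 (2010).
3. N. Gillis and R. J. Plemmons, "Dimensionality reduction, classification, and spectral mixture analysis using non-negative underapproximation," *Opt. Eng.* **50**(2), 027001 (2011).
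4. N. Gillis and R. J. Plemmons, "Sparse nonnegative matrix underapproximation and its application to hyperspectral image analysis," *Linear Algebra Appl.* **438**, 3991–4007 (2013).
5. G. Casalino and N. Gillis, "Sequential dimensionality reduction for extracting localized features," arXiv:1505.06957.
6. M. Tepper and G. Sapiro, "Nonnegative matrix underapproximation for robust multiple model fitting," arXiv:1611.01408.
7. M. Mézard, G. Parisi, and M. A. Virasoro, *Spin Glass Theory and Beyond*, World Scientific (1987).
8. O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.* **2**, 499–526 (2002).
9. B. Gärtner and E. Welzl, "A simple sampling lemma: analysis and applications in geometric optimization," *Discrete Comput. Geom.* **25**, 569–590 (2001).
10. F. Aurzada and T. Simon, "Persistence probabilities & exponents," arXiv:1203.6554.
11. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018), Theorem 4.4.5.
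12. L. H. Y. Chen, L. Goldstein, and Q.-M. Shao, *Normal Approximation by Stein's Method*, Springer (2011), Chaps. 3 and 4.
13. T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.* **56**, 13–20 (1960).
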